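# A Short Proof of the Augmented Zarankiewicz Bound for Biquadratic SOS Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Cui and Xu proved that the biquadratic form of an augmented bipartite graph with no generalized $C_4$-cycle needs one square for each edge. They deduced that $\operatorname{BSR}(m,n)\ge z_A(m,n)\ge z_L(m,n)\ge z(m,n)$. We give a short proof of both statements, with no case distinctions. It follows a single set of cells, namely those indexing the rows in which two Gram matrices of the form differ. This set is a union of rectangles, yet it consists only of 1-edges, so it is empty. The argument also shows that the positive semidefinite Gram matrix is unique, and it extends to squares with any number of terms and arbitrary nonzero coefficients.

**Keywords.** Biquadratic form, sum of squares, SOS rank, augmented Zarankiewicz number, Gram matrix, $C_4$-cycle.

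**AMS subject classifications.** 14P10, 05C35, 11E25.

## 1 Introduction

Let $m,n\ge2$ and write $[m]=\{1,\dots,m\}$. An $m\times n$ biquadratic form $P$ is a **sum of squares** (SOS) if
$$
P(\mathbf x,\mathbf y)=\sum_{t=1}^r f_t(\mathbf x,\mathbf y)^2 \tag{1}
$$
for real bilinear forms $f_t$ on $\mathbb R^m\times\mathbb R^n$. The least possible $r$ is the **SOS rank** $\operatorname{sos}(P)$, and a representation of that length is **irreducible**. We write $\operatorname{BSR}(m,n)$ for the largest SOS rank in size $m\times n$. Known values include $\operatorname{BSR}(m,2)=m+1$ [2] and $\operatorname{BSR}(m,3)=2m$ for $m\ge3$ [1, 3].

The Zarankiewicz number $z(m,n)$ is the largest size of a $C_4$-free subgraph of $K_{m,n}$. Cui, Qi and Xu [6] showed that $\operatorname{BSR}(m,n)\ge z(m,n)$ by using squares of monomials. Adding the square of one binomial already gives $\operatorname{BSR}(4,3)\ge8>z(4,3)$ [12]. Qi, Cui and Xu [9] then treated binomials as a second kind of edge and defined the numbers $z_A$ and $z_L$ recalled below. Their main result is
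$$
\operatorname{BSR}(m,n)\ge z_A(m,n)\ge z_L(m,n)\ge z(m,n). \tag{2}
$$
Its substance is an irreducibility theorem [9, Theorem 2.3].

The proof in [9] lists eight rules for the coefficient vectors of (1) and chooses a linear dependence of minimal support. It treats three types of binomials, and then proves orthogonality pair by pair, in three cases with further subcases. The extension to weaker hypotheses in [11] also starts from a minimal dependence. Löfberg and Qi [7, Section 4] avoid that device. They introduce four inference rules, prove them sound, and show by a case analysis that the rules certify every pair of edges in a limited graph satisfying the hypotheses of [11].

The proof below needs no minimal dependence, no induction and no classification of pairs of edges. It asks only which rows of the Gram matrix can change from one representation to another. The three forbidden configurations of [9] then show in a few lines that no row can.

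The algebraic ingredients are known. The Gram matrix method is that of Choi, Lam and Reznick [5]. The equality of the two coefficient vectors of a binomial, and the transfer of an inner product from one of them to the other, appear in [9]. Ouyang, Qi and Yu [8, Section 3] work with the difference of two Gram matrices. They state identity (4) below and propagate zeros through this difference to certify explicit families of arrays. What we add is the argument on the set of nonzero rows, which turns these ingredients into a direct proof of the general theorem.

Section 2 contains the definitions and the complete proof of (2). Section 3 extends the argument to longer squares, and Section 4 applies the extension to a $5\times4$ form from [9]. Section 5 concludes with two questions.

## 2 Irreducibility and the Augmented Zarankiewicz Numbers

A **cell** is a pair $a=(i,j)\in[m]\times[n]$, and its monomial is $Z_a=x_iy_j$. An **augmented bipartite graph** $G$ consists of a set $E_1$ of cells, called **1-edges**, and a set $E_2$ of pairs of distinct cells, called **2-edges**. No cell may belong to two edges. The 2-edge with **halves** $(i,j)$ and $(p,q)$ is written $(i,j;p,q)$. It is **degenerate** if $i=p$ or $j=q$. A cell is **occupied** if it belongs to an edge, and $H$ denotes the set of occupied cells. The form associated with $G$ is
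$$
P_G=\sum_{a\in E_1}Z_a^2+\sum_{\{a,b\}\in E_2}(Z_a+Z_b)^2. \tag{3}
$$

We say that the cells $(i,j)$ and $(k,l)$ **span a rectangle in** a set $Y$ if $i\ne k$, $j\ne l$ and $\{i,k\}\times\{j,l\}\subseteq Y$.

**Definition 2.1** ([9]). The graph $G$ contains a **generalized $C_4$-cycle** if at least one of the following holds:

1. two cells span a rectangle in $E_1$;
2. the two halves of a 2-edge span a rectangle in $H$;
3. for some 2-edge, one cell spans a rectangle in $H$ with each of its two halves.

The **augmented Zarankiewicz number** $z_A(m,n)$ is the maximum of $|E_1|+|E_2|$ over graphs with no generalized $C_4$-cycle. The **limited** number $z_L(m,n)$ is the same maximum restricted to limited graphs, that is, those with $|E_1|=z(m,n)$.

**Remark 2.2.** This is exactly [9, Definition 2.1], expressed through rectangles. For a 2-edge $(i,j;p,q)$, Condition 2 says that the edge is nondegenerate and that $(i,q)$ and $(p,j)$ are occupied. Condition 3 says that
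$$
(k,l),\ (k,j),\ (k,q),\ (i,l),\ (p,l)
$$
are occupied for some $k\notin\{i,p\}$ and $l\notin\{j,q\}$. For a nondegenerate 2-edge, [9] also requires these five cells to be distinct, which is automatic.

Given a representation (1), let $\mathbf v_a\in\mathbb R^r$ list the coefficients of $Z_a$ in $f_1,\dots,f_r$. Then $P=\|\sum_aZ_a\mathbf v_a\|^2$. The matrix $(\mathbf v_a\cdot\mathbf v_c)_{a,c}$ is the **Gram matrix** of the representation.

**Theorem 2.3.** *If $G$ has no generalized $C_4$-cycle, then all SOS representations of $P_G$ have the same Gram matrix, and $\operatorname{sos}(P_G)=|E_1|+|E_2|$.*

*Proof.* Let $\mathbf v_a\in\mathbb R^r$ be the coefficient vectors of any representation of $P_G$, and let $\mathbf u_a$ be those of (3). Thus $\mathbf u_a$ is the standard basis vector indexed by the edge containing $a$, or zero if $a\notin H$. Put
$$
D(a,c)=\mathbf v_a\cdot\mathbf v_c-\mathbf u_a\cdot\mathbf u_c,\qquad X=\{a:\text{ row }a\text{ of }D\text{ is nonzero}\}.
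$$
The matrix $D$ is symmetric, and $\sum_{a,c}D(a,c)Z_aZ_c=0$. Applying $\partial_{x_i}\partial_{x_k}\partial_{y_j}\partial_{y_l}$ gives, for all indices,
$$
D(ij,kl)=-D(il,kj). \tag{4}
$$
If $i=k$ or $j=l$, this says that the entry equals its own negative. Hence, by (4) and symmetry,
$$
D(a,c)\ne0\quad\Longrightarrow\quad a\text{ and }c\text{ span a rectangle in }X. \tag{5}
$$
In particular, $D$ has zero diagonal.

**Step 1: $X\subseteq H$.** If $a\notin H$, then $\|\mathbf v_a\|=\|\mathbf u_a\|=0$, so $a\notin X$.

**Step 2: $X\subseteq E_1$.** Let $\{a,b\}\in E_2$. Since Condition 2 fails, (5) gives $D(a,b)=0$. Therefore $\|\mathbf v_a-\mathbf v_b\|=\|\mathbf u_a-\mathbf u_b\|=0$, and rows $a$ and $b$ of $D$ are equal. Since Condition 3 fails, (5) shows that these rows have disjoint supports. So both are zero.

**Step 3: $D=0$.** Since Condition 1 fails, $X\subseteq E_1$ contains no rectangle, and (5) gives $D=0$.

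Choosing one cell $a$ from each edge now gives $|E_1|+|E_2|$ orthonormal vectors $\mathbf v_a$ in $\mathbb R^r$. Thus $r\ge|E_1|+|E_2|$, and (3) attains this bound. ∎

**Theorem 2.4** ([9]). *For all $m,n\ge2$,*
$$
\operatorname{BSR}(m,n)\ge z_A(m,n)\ge z_L(m,n)\ge z(m,n).
$$

*Proof.* For the first inequality, apply Theorem 2.3 to a graph attaining $z_A(m,n)$. The second holds because $z_L$ is a maximum over a smaller family. For the third, take a largest $C_4$-free graph with $E_2=\emptyset$. ∎

**Remark 2.5.** The proof uses each of the three conditions once, and none can be dropped. For Condition 1, this follows from
$$
Z_{11}^2+Z_{12}^2+Z_{21}^2+Z_{22}^2=(Z_{11}+Z_{22})^2+(Z_{12}-Z_{21})^2.
$$
For the other two, fill a $3\times2$ array with one 2-edge and four 1-edges. If the 2-edge is $(1,1;2,2)$, only Condition 2 holds. If it is $(1,1;2,1)$, only Condition 3 holds. In both graphs (3) has five squares, whereas $\operatorname{BSR}(3,2)=4$ [2]. The last example also shows that Condition 3 must apply to degenerate 2-edges, even though two of the five cells in Remark 2.2 then coincide.

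## 3 The Case of Longer Squares

Squares with more than two terms were proposed in [9] and studied for three terms in [10]. Step 2 above depends neither on the number of terms nor on their coefficients. It yields the following rule for removing one square.

**Theorem 3.1.** *Let $e\subseteq Y$ be nonempty sets of cells, and let $g=\sum_{a\in e}\lambda_aZ_a$ with nonzero real coefficients $\lambda_a$. Let $Q$ be a sum of squares of bilinear forms supported on $Y\setminus e$. Suppose that*

*(a) no two cells of $e$ span a rectangle in $Y$;*

*(b) there is no cell that spans a rectangle in $Y$ with every cell of $e$.*

*Then $\operatorname{sos}(g^2+Q)=1+\operatorname{sos}(Q)$, where $\operatorname{sos}(0)=0$.*

*Proof.* Only the lower bound needs proof. Let $\mathbf v_a\in\mathbb R^r$ come from a shortest representation of $g^2+Q$. Let $\mathbf u_a$ come from the given representation, with $g$ listed first. Then $\mathbf u_a=(\lambda_a,0,\dots,0)$ for $a\in e$, while $\mathbf u_c$ has first coordinate zero for $c\notin e$.

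Define $D$ and $X$ as before. The derivation of (5) applies to any two representations of one form, and Step 1 gives $X\subseteq Y$. By (a), $D$ vanishes on $e\times e$. The vectors $\mathbf v_a/\lambda_a$ with $a\in e$ therefore have length one and mutual distance zero. Call their common value $\mathbf w$.

For $c\notin e$ we have $D(a,c)=\lambda_a\,\mathbf w\cdot\mathbf v_c$ for every $a\in e$. By (5) and (b), $\mathbf w\cdot\mathbf v_c=0$. Hence
$$
g^2+Q=\Big\|g\,\mathbf w+\sum_{c\notin e}Z_c\mathbf v_c\Big\|^2=g^2+\Big\|\sum_{c\notin e}Z_c\mathbf v_c\Big\|^2 .
$$
Expanding the last vector in an orthonormal basis of $\mathbf w^\perp$ writes $Q$ as a sum of $r-1$ squares. ∎

Induction on the number of squares gives the following consequence.

**Corollary 3.2.** *Let $g_1,\dots,g_N$ be nonzero bilinear forms with pairwise disjoint supports $e_1,\dots,e_N$. Suppose that, for each $s$, conditions (a) and (b) hold with $e=e_s$ and $Y=e_s\cup\dots\cup e_N$. Then $\operatorname{sos}(g_1^2+\dots+g_N^2)=N$.*

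## 4 The $5\times4$ Case

Theorem 3.1 goes beyond Theorem 2.3 even for binomials. Consider the graph $G$ of [9, Section 6]:
$$
\begin{pmatrix}
\bullet&\bullet&\bullet&0\\
\bullet&0&A&\bullet\\
0&\bullet&0&\bullet\\
0&B&\bullet&\bullet\\
\bullet&B&0&A
\end{pmatrix}.
$$
Dots are 1-edges, zeros are unoccupied cells, and the 2-edges are $A=(2,3;5,4)$ and $B=(4,2;5,2)$.

The cell $(3,4)$ spans an occupied rectangle with each half of $B$, so Condition 3 holds and Theorem 2.3 does not apply. In [9] this configuration is exempted because $B$ is degenerate, but Remark 2.5 shows that such an exemption is not valid in general. The stated SOS rank is nevertheless correct, as Chen [4] verified through the pairwise orthogonality relations. It also follows by removing two squares.

**Theorem 4.1** ([4]). *For this graph, $\operatorname{sos}(P_G)=12$.*

*Proof.* The edge $A$ satisfies (a) in $H$ because $(5,3)$ is unoccupied. Suppose that $(k,l)$ spans an occupied rectangle with both halves of $A$. Then $k\notin\{2,5\}$ and $(k,3),(k,4)\in H$, which forces $k=4$. Likewise $l\notin\{3,4\}$ and $(2,l),(5,l)\in H$, which forces $l=1$. Since $(4,1)\notin H$, condition (b) holds.

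Now delete $A$. The halves of $B$ lie in one column, which gives (a). Rows 4 and 5 now share only that column, which gives (b). After $B$ is deleted, ten 1-edges remain, and no two rows share two columns. Theorems 3.1 and 2.3 give $\operatorname{sos}(P_G)=1+1+10=12$. ∎

## 5 Conclusion and Open Problems

The irreducibility theorem of [9], and with it the chain (2), follows from the fact that the nonzero rows of a difference of Gram matrices are indexed by a union of rectangles. Unoccupied cells cannot lie in this union. Excluding Conditions 2 and 3 removes the halves of 2-edges, and excluding Condition 1 removes what is left.

We leave two questions.

1. **The reach of square removal.** What is the largest $N$ in Corollary 3.2 for given $m$ and $n$? It is at least $z_A(m,n)$, as one sees by listing the 2-edges first, and at most $\operatorname{BSR}(m,n)$.

2. **Uniqueness of the Gram matrix.** Is there a combinatorial description of the graphs $G$ for which $P_G$ has only one positive semidefinite Gram matrix? Irreducibility alone does not imply uniqueness [8, Section 3].
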